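# The Exact Cost of Detecting Correlations with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits of memory a streaming algorithm must spend on each candidate when it searches for a weak correlation. Suppose that one unknown set of $r\ge2$ coordinates out of $d$ has correlation $\rho\le d^{-r}$. We prove that the number of samples needed to find it in one pass, with $s$ bits of memory and error $\varepsilon$, is
$$(1+o(1))\,\frac{\binom dr\ln(1/\varepsilon)}{s\rho^2}\,\log_2\frac{1}{\rho^2s^{1-1/r}},$$
whenever $\log(1/\rho)\ll s\ll d^r\log(1/\rho)/\log d$. This holds for binary vectors and, when $r=2$, for Gaussian vectors. Dagan and Shamir (2018) determined this trade-off up to logarithmic factors. The term $s^{1-1/r}$ is a saving that comes from the dependence between candidates. To prove it optimal, we show that every $D$-dimensional space of degree-$r$ polynomials is approximated by a martingale whose quadratic variation has operator norm at most about $D^{1-1/r}$. We also obtain exact results for multiple passes and for interactive communication.

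## 1 Introduction

An algorithm that searches a stream for a weak correlation has two uses for its memory: following many candidates, and following each of them accurately. The first is well understood. This paper is about the second.

Consider i.i.d. vectors in $\{-1,1\}^d$ in which one of the $k=\binom d2$ pairs of coordinates has correlation $\rho$. Dagan and Shamir (2018) proved that, for sufficiently small $\rho$, finding the pair with $t$ samples, $s$ bits and $\ell$ passes requires $ts\ell=\Omega(k/(\rho^2\log k))$. Their nearly matching algorithm keeps a counter of about $\log_2(1/\rho)$ bits for each pair under examination. They note in a footnote that such logarithmic factors can sometimes be reduced.

Correlations allow a particular reduction. We can choose $N$ pairs that involve only $O(\sqrt N)$ coordinates. A small fraction of the memory then holds almost $u=\sqrt s$ raw samples of these coordinates, so the counters need to be updated only once every $u$ samples. An update fluctuates by about $\sqrt u$, so its lowest $\frac12\log_2u$ bits can be dropped. A counter now takes
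$$\log_2(1/\rho)-\tfrac14\log_2s$$
bits, and becomes cheaper as the memory grows. How far can such savings go? An algorithm could choose other groups of pairs, keep dense linear sketches, or use a state that looks nothing like a list of counters.

We show that none of these helps, even in the leading constant:

- For correlations of any fixed order $r$, we determine the one-pass memory–sample trade-off up to a factor $1+o(1)$. The optimal cost per counter is $\frac12\log_2(1/(\rho^2s^{1-1/r}))$ bits. Our condition $\rho\le d^{-r}$ is weaker than those under which Dagan and Shamir treat these families.
- For general families of uncorrelated alternatives, and any number of passes, we prove a lower bound with the optimal constant. It is exact, for example, when $\rho$ is superpolynomially small in $k$.
- With $n$ samples per machine, the communication complexity is $(1+o(1))\,k\log_2(1/\varepsilon)/(n\rho^2)$. The cost of precision disappears here, so the usual reduction from memory to communication loses an unbounded factor.

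### Related Work

Dagan and Shamir (2018) build on Shamir (2014) and Braverman et al. (2016). Recent memory lower bounds for planted structures and non-Gaussian components appear in Garg et al. (2026) and Pensia et al. (2027). These do not identify leading constants. Three other lines of work are close to ours:

- *The coin problem.* Braverman, Garg and Woodruff (2020) proved that computing the majority of $t$ random bits needs $\Omega(\log t)$ memory. They also treated many independent coins, including an OR version. Braverman et al. (2024) proved an $\Omega(N\log t/\ell)$ bound for $N<t^c$ independent coins and $\ell<\log t$ passes. Our Lemma 4 uses their way of charging a memory state for information about earlier inputs. We need the exact constant, and we need it for dependent coins, where the answer changes.
- *Distributed estimation.* Barnes, Han and Özgür (2020) bound the Fisher information of a message by its length. Hadar et al. (2019) find the exact cost of estimating one correlation when its two coordinates are held by different parties. Our protocol borrows from Hadar and Shayevitz (2019) the idea of sending the position of a maximum. All our algorithms use the sequential test of Wald (1945).
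- *Decompositions of polynomials.* Repeatedly removing the large singular values of a coefficient tensor is an idea used by De and Servedio (2014). Iterating the matrix Khintchine inequality goes back to Haagerup and Pisier (1993). Both enter Lemma 5, our main technical result.

Section 2 gives definitions, Section 3 states the results, and Section 4 explains the arguments. Complete proofs are in Appendix A.

## 2 Preliminaries

The error $\varepsilon\in(0,1)$ is fixed, and asymptotic statements refer to sequences of instances with $k\to\infty$. We write $a\ll b$ for $a=o(b)$. Set
$$\lambda=\ln(k/\rho),$$
and assume throughout that $\lambda=\rho^{-o(1)}$. A quantity is *polynomial* if it is at most $e^{O(\lambda)}$, and *negligible* if it is at most $e^{-\omega(\lambda)}$. Information is measured in nats. The Euclidean or Frobenius norm is $|v|$, and $\|v\|=(\mathbb E|v|^2)^{1/2}$.

### 2.1 Protocols and algorithms

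Samples are drawn i.i.d. from one of $\mu_1,\dots,\mu_k$. For each $i$, the output under $\mu_i$ must be $i$ with probability at least $1-\varepsilon$.

In an *$(m,n)$-protocol*, $m$ machines hold $n$ samples each and broadcast messages interactively. The cost is the worst-case total number of bits.

A *$(t,s,\ell)$-algorithm* reads $t$ samples $\ell$ times in the same order. It updates an $s$-bit state by arbitrary functions, which may depend on time.

Our lower bounds allow free public randomness. Our algorithms are deterministic.

### 2.2 Orthonormal families of distributions

**Definition 1.** The distributions $d\mu_i=(1+\rho\phi_i)\,d\mu_0$ form an *orthonormal family of strength $\rho$* if, under $\mu_0$, the vector $\phi=(\phi_1,\dots,\phi_k)$ satisfies $\mathbb E\phi\phi^\top=I$, and
$$\mathbb E\exp\big(|\ln(1+\rho\phi_i)|/(K\rho)\big)\le2$$
for all $i$ and some constant $K$.

The family has *width $w$* if its members can be split into ordered groups of size at most $w$, so that under $\mu_0$ each $\phi_i$ has mean zero given all the functions in earlier groups.

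Every orthonormal family has width $k$. If the $\phi_i$ are independent, it has width $1$.

## 3 Main Results

### 3.1 General Theorems

Fix an orthonormal family of strength $\rho$ and width $w$.

**Theorem 1.** Suppose that $w\lambda^7\le n\le\rho^{-2}\lambda^{-4}$ and $mn\rho^2\gg\ln k$. The least cost of an $(m,n)$-protocol with error $\varepsilon$ is
$$(1+o(1))\,\frac{k\log_2(1/\varepsilon)}{n\rho^2}.$$

**Theorem 2.** If $\rho^2w\le\rho^{\Omega(1)}$, every $(t,s,\ell)$-algorithm with error $\varepsilon$ satisfies
$$ts\ell\ge(1-o(1))\,\frac{k\ln(1/\varepsilon)}{\rho^2}\log_2\frac1{\rho^2w}.$$
Conversely, if
$$s\gg\lambda\qquad\text{and}\qquad s\ell\ll\frac{k\ln(1/\rho)}{\ln k},\tag{1}$$
then error $\varepsilon$ is achievable with $ts\ell\le(1+o(1))\,k\ln(1/\varepsilon)\,\rho^{-2}\log_2\rho^{-2}$.

The bounds agree when $w=\rho^{-o(1)}$. Condition (1) excludes only the two ends of the trade-off: memory for a bounded number of counters and indices, and sample size of the unconstrained order $\ln k/\rho^2$.

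### 3.2 Binary Vectors

Fix $r\ge2$. For each of the $k=\binom dr$ sets $I\subseteq[d]$ of size $r$, let
$$\mu_I(x)=2^{-d}\Big(1+\rho\prod_{a\in I}x_a\Big),\qquad x\in\{-1,1\}^d.$$
This family is orthonormal. Grouping the sets by their largest element shows that it has width $d^{r-1}$. In general neither bound of Theorem 2 is exact for it.

**Theorem 3.** Assume (1) and one of the following:

- (a) $\ell=1$ and $\rho\le d^{-r}$;
- (b) $\rho\le d^{-(r-1)/2-\Omega(1)}$ and $s\ge k\rho^{o(1)}$, with $\ell$ arbitrary.

The least $t$ for which a $(t,s,\ell)$-algorithm has error $\varepsilon$ satisfies
$$ts\ell=(1+o(1))\,\frac{k\ln(1/\varepsilon)}{\rho^2}\log_2\frac1{\rho^2s^{1-1/r}}.$$

Part (a) is our main result. Part (b) includes every memory size in (1) when $\rho$ is superpolynomially small.

**Remark 1 (Remaining regimes).** The upper bound holds for all $s,\ell$ satisfying (1) once $\rho\le d^{-(r-1)/2-\Omega(1)}$, and Theorem 2 then matches it within a constant factor. Outside (a) and (b), we do not determine the constant.

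### 3.3 Gaussian Distribution

Now let the data be centered Gaussian with unit variances. One unknown pair has correlation $\sigma$, and all other pairs are uncorrelated.

**Theorem 4.** Theorem 1 with $w=d$, and Theorem 3 with $r=2$, hold for this family with $\rho=\sigma/\sqrt{1-\sigma^2}=(1+o(1))\sigma$.

## 4 Proof Ideas

We run the algorithm under $\mu_0$ and cut the stream into blocks slightly shorter than $\rho^{-2}$.

- Rejecting a candidate with error $\varepsilon$ requires $\ln(1/\varepsilon)$ nats of evidence. Consequently, the states at block boundaries must explain a total variance of $2k\ln(1/\varepsilon)/\rho^2$ in the block sums of $\phi$ (Lemma 3).
- The explained part of a block sum is the end point of a martingale that can be read from the memory. Cut the block into $J$ pieces. A state must carry information proportional to $1/l$ about the piece lying $l$ steps in its past. Summing over $l$ gives $\frac12\log_2J$ bits per direction followed (Lemma 4).
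- This argument needs the sum over each piece to be essentially subgaussian. Pieces of length about $w$ suffice, which gives Theorem 2.
- For Theorem 3(a), pieces must be as short as $s^{1-1/r}$. We show that, locally, any algorithm follows a predictable subspace of dimension $D\le s$. This subspace need not be spanned by monomials. Nevertheless, after revealing $o(D^{1/r})$ bits about a sample, it behaves like a family of width about $D^{1-1/r}$ (Lemma 5). By hypercontractivity, so few bits explain almost none of its variance. This is where the exponent comes from.

## Appendix A: Proofs

### A.1 Proof Preliminaries

Expectations are under $\mu_0$ unless stated otherwise. We use four standard tools.

- *Donsker–Varadhan:* $\mathbb E_PF\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$.
- *Matrix Freedman* (Tropp, 2011): suppose a symmetric $k\times k$ martingale starts at zero, has increments $\preceq qI$, and has predictable quadratic variation $\preceq vI$. Its largest eigenvalue exceeds $z$ with probability at most $k\exp(-z^2/(2v+2qz/3))$.
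- *Matrix series* (Tropp, 2012): let $G_b$ be $d_1\times d_2$ matrices with $\sum G_bG_b^\top\preceq vI$ and $\sum G_b^\top G_b\preceq vI$. For independent signs or standard Gaussians $x_b$, we have $\Pr(\|\sum x_bG_b\|_{\rm op}>z)\le(d_1+d_2)e^{-z^2/2v}$.
- *Hypercontractivity* (O'Donnell, 2014): for $p\ge2$, a degree-$r$ polynomial in such variables has $L_p$ norm at most $(p-1)^{r/2}$ times its $L_2$ norm.

The tail condition of Definition 1 gives $\mathbb E\phi_i^4=O(1)$ and $\mathrm{KL}(\mu_0\|\mu_i)=O(\rho^2)$. It also makes $\Pr(|\phi_i|>\lambda^2/2)$ negligible. If $L$ is the likelihood ratio of at most $\rho^{-2}\lambda^{-4}$ samples, the same condition and Bernstein's inequality give
$$\mathbb EL^4=O(1),\qquad\Pr\big(|\ln L|>1/(2\lambda)\big)\le e^{-\Omega(\lambda^2)}.\tag{2}$$

Let $Z_1,Z_2,\dots$ be independent *items*, each a sample or a group of samples. Let $y_j\in\mathbb R^k$ be a function of $Z_{\le j}$. We call $(y_j)$ *$(a,q)$-controlled* if there are matrices $Q_j\succeq0$, also functions of $Z_{\le j}$, such that conditionally on any value of $Z_{<j}$:

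- $\mathbb E\exp(\langle v,y_j\rangle-\frac12v^\top Q_jv)\le1$ for every $v$;
- $\mathbb EQ_j\preceq aI$;
- $\Pr(\|Q_j\|_{\rm op}>q)$ is negligible and $\mathbb E|y_j|^4$ is polynomial, uniformly in $j$ and $Z_{<j}$.

In all uses, $a$, $1/a$, $q$ and the number of items are polynomial.

**Lemma 1.** Let $Y$ be the sum of an $(a,q)$-controlled sequence over an interval $b$ of length $u\ge\lambda^3q/a$. Write $Z_b$ for the items in $b$ and $Z_{<b}$ for those before it. If $U$ is discrete and $v$ is a function of $(Z_{<b},U)$, then
$$\mathbb E\langle v,Y\rangle\le\|v\|\Big(\sqrt{(2+o(1))\,au\,I(U;Z_b\mid Z_{<b})}+\text{negligible}\Big).$$

*Proof.* Condition on $Z_{<b}$ and put $\nu=(1+\lambda^{-1/2})au$. Apply matrix Freedman to the conditionally centered matrices $Q_j\mathbf 1\{\|Q_j\|_{\rm op}\le q\}$, whose predictable variation is $\preceq qau\,I$. It shows that $\mathcal A=\{\sum_{j\in b}Q_j\preceq\nu I\}$ fails with some negligible probability $p$.

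For fixed $z$, the exponential condition gives
$$\mathbb Ee^{\langle z,Y\mathbf 1_{\mathcal A}\rangle}\le e^{\nu|z|^2/2}+p\le e^{\nu|z|^2/2+p}.$$
Apply Donsker–Varadhan to the law of $Z_b$ given $(Z_{<b},U)$, and average. For every $\beta>0$,
$$\beta\,\mathbb E\langle v,Y\mathbf 1_{\mathcal A}\rangle\le I(U;Z_b\mid Z_{<b})+p+\beta^2\nu\|v\|^2/2.$$
Optimize $\beta$. Finally, $\|Y\mathbf 1_{\mathcal A^c}\|$ is negligible by the fourth moment bound. ∎

**Lemma 2.**

(i) Suppose that, given the past, $y_j$ has mean zero, covariance $\preceq aI$ and polynomial fourth moment, and that $|y_j|^2\le q$ except with negligible probability. If $q\ge a$, the sequence is $(a,q)$-controlled.

(ii) If $D_j$ is determined by earlier samples and $\|D_j\|_{\rm op}\le\delta$, then $D_j\phi(x_j)$ is $(\delta^2,\delta^2w\lambda^4)$-controlled.

*Proof.* The inequality $e^{z-z^2/6}\le1+z+z^2/3$ (Delyon, 2009) shows that any centered $y$ satisfies the exponential condition with $Q=\frac13yy^\top+\frac23\mathbb Eyy^\top$. This proves (i).

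For (ii), apply this to each group of Definition 1, conditionally on the earlier groups. We obtain a block-diagonal $Q$ for $\phi$, with $\mathbb EQ=I$. Except with negligible probability, every $\phi_i^2$ and its conditional mean are at most $\lambda^4$. For the conditional mean, apply Markov's inequality to the contribution of $\{|\phi_i|>\lambda^2/2\}$. Each block then has trace at most $w\lambda^4$. Take $Q_j=D_jQ(x_j)D_j^\top$. ∎

### A.2 From Identification to Explained Variance

Split the data into $m$ blocks of $n$ samples. A *transcript* is a discrete function $\Pi$ of the data that determines the output, and whose level sets are product sets over the blocks. Let $S_p$ be the sum of $\phi$ over block $p$, and set
$$V=\sum_{p=1}^m\|\mathbb E[S_p\mid\Pi]\|^2.$$

**Lemma 3.** Suppose that $m$ is polynomial, $w\lambda^7\le n\le\rho^{-2}\lambda^{-4}$, and the error is at most $\varepsilon$. Then $mn=\Omega(\rho^{-2})$, and the public randomness can be fixed so that every transcript satisfies
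$$(1-o(1))\frac{\sqrt{2k\ln(1/\varepsilon)}}{\rho}\le\sqrt V+O(\lambda^{-1})\sqrt{nH(\Pi)}.$$

*Proof.* Let $P_i$ be the law of the output under $\mu_i$, and let $p_i=P_0(i)$. Data processing gives
$$\mathrm{KL}(P_0\|P_i)\ge(1-p_i)\ln(1/\varepsilon)-p_i\ln(e/p_i).$$
Since $\sum p_i\le1$,
$$\sum_i\mathrm{KL}(P_0\|P_i)\ge(k-1)\ln(1/\varepsilon)-\ln(ek).\tag{3}$$
Each term is $O(mn\rho^2)$, which proves the first assertion. By convexity we can fix the randomness so that (3) still holds. It then also holds for the laws of $\Pi$.

Let $L_{pi}$ be the likelihood ratio of block $p$ under $\mu_i$, and let $\bar L_{pi}=\mathbb E[L_{pi}\mid\Pi]$. By the product structure, the likelihood ratio of $\Pi$ is $\prod_p\bar L_{pi}$. The sum of divergences therefore equals
$$\sum_{p,i}\mathbb E[\bar L_{pi}-1-\ln\bar L_{pi}].$$
With $\delta=1/\lambda$, every $z>0$ satisfies
$$z-1-\ln z\le\frac{(z-1)^2}{2(1-\delta)}+\Big(\ln\frac{1-\delta}{z}\Big)_+.$$
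The last term is convex, so its contribution is negligible by Jensen's inequality and (2).

Telescoping the product gives $(L_{pi}-1)_i=\rho(S_p+R_p)$, where $R_p=\sum_jD_j\phi(x_j)$. Here $D_j$ is diagonal, and its entries are the likelihood ratios of the earlier samples in the block, minus one. By (2), clipping these entries to $[-\delta,\delta]$ changes $R_p$ negligibly in $L_2$. Lemmas 1 and 2 and the chain rule now give
$$\sum_p\|\mathbb E[R_p\mid\Pi]\|^2\le O(\delta^2)\,nH(\Pi)+\text{negligible}.$$
The triangle inequality completes the proof. ∎

*Lower bound in Theorem 1.* We may assume that the cost $C$ is polynomial. At most $C$ machines speak in any run. As in Dagan and Shamir (2018), relabeling machines in order of first speaking lets us assume $m\le C$.

The messages form a transcript with $H(\Pi)\le C\ln2$. Lemmas 1 and 2 give $V\le(2+o(1))nC\ln2$. Substitute this into Lemma 3. ∎

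### A.3 The Cost of Precision

Consider a deterministic $\ell$-pass algorithm on $m$ blocks of $n$ items, and put $M=s\ell\ln2$. Let $W_j$ list the states after item $j$ in all passes. Thus $W_0$ lists their initial states, and is constant if $\ell=1$.

Each $W_j$ is a function of $W_{j-1}$ and $Z_j$. By induction over passes, an attainable value of $\Pi=(W_0,W_n,\dots,W_{mn})$ occurs exactly when every block maps its listed starting states to its listed ending states. Hence $\Pi$ is a transcript. Since $W_{mn}$ determines $W_0$, we have $H(\Pi)\le mM$. The same induction shows that the law of $Z_{>j}$ given $(W_0,Z_{\le j})$ depends only on $(W_0,W_j)$.

**Lemma 4.** Let $Y_1,\dots,Y_m$ be the block sums of an $(a,q)$-controlled sequence. Suppose that each is determined by the items and starting states of its block. Assume that $J=\lfloor n/\lceil\lambda^3q/a\rceil\rfloor\to\infty$, and that $\ell=1$ or $m\gg\ln J$. Then
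$$\sum_p\|\mathbb E[Y_p\mid\Pi]\|^2\le(2+o(1))\frac{amnM}{\ln J}.$$

*Proof.* Denote the left side by $V_Y$. Fix a block and cut it into $J$ pieces whose lengths differ by at most one. For piece $b$, let $Z_b$ be its items, $Z_{<b}$ all earlier items of the stream, $Y^b$ its sum, and $W^b$ the states at its end.

Put $\theta=\mathbb E[Y_p\mid\Pi]$, a function of the states at the two ends of the block. The martingale $\theta_b=\mathbb E[\theta\mid W_0,Z_{\le b}]$ is a function of $W_0$, the block's starting states, and $W^b$. Consequently, for $b'\ge b$, the difference $\theta_{b'}-\theta_{b-1}$ is a function of $(Z_{<b},W_0,W^{b'})$.

Let $I_{b,b'}=I(W_0,W^{b'};Z_b\mid Z_{<b})$. For each $b'$, the chain rule gives
$$\sum_{\text{blocks}}\ \sum_{b\le b'}I_{b,b'}\le M':=mM+H(W_0)=(1+o(1))mM.\tag{4}$$
Let $A_l$ be the sum of $I_{b,b+l-1}$ over all blocks and all $b\le J-l+1$. Then $\sum_lA_l\le JM'$. By comparison with the harmonic series, some $l\le J/\ln^2J$ satisfies
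$$lA_l\le(1+o(1))JM'/\ln J.$$

Fix this $l$ and set $b'=\min(b+l-1,J)$. Since $Y^b$ is a function of $Z_{\le b}$,
$$\|\theta\|^2=\sum_b\mathbb E\langle\theta,Y^b\rangle=\sum_b\mathbb E\langle\theta_{b'}-\theta_{b-1},Y^b\rangle+\sum_b\mathbb E\langle\theta_{b-1},Y^b\rangle.$$
Orthogonality of martingale increments gives $\sum_b\|\theta_{b'}-\theta_{b-1}\|^2\le l\|\theta\|^2$. Also $\sum_b\|\theta_{b-1}\|^2\le J\|\theta\|^2$.

Apply Lemma 1 with $U=(W_0,W^{b'})$ in the first sum and $U=W_0$ in the second. Sum over blocks and use Cauchy–Schwarz, bounding the terms with $b+l-1>J$ by (4). Up to a negligible error,
$$\sqrt{V_Y}\le\sqrt{(2+o(1))an/J}\,\Big(\sqrt{l(A_l+M')}+\sqrt{JH(W_0)}\Big).$$
Both $lM'$ and $JH(W_0)$ are $o(JmM/\ln J)$, and the lemma follows. ∎

*Lower bound in Theorem 2.* We may assume that $ts\ell$ is polynomial. Take $n=\lfloor\rho^{-2}\lambda^{-4}\rfloor$ and pad the stream to $m=\lceil t/n\rceil$ blocks. By Lemma 3, $m=\Omega(\lambda^4)$, so $mn=(1+o(1))t$.

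Apply Lemma 4 to $\phi(x_j)$, for which $\ln J=(1-o(1))\ln(1/(\rho^2w))$. The error term in Lemma 3 is $O(\sqrt{tM}/\lambda)=o(\sqrt{tM/\ln J})$. Thus
$$k\ln(1/\varepsilon)\le(1+o(1))\rho^2tM/\ln J,$$
as required. ∎

### A.4 Subspaces of Polynomials

In this subsection $x$ is uniform on $\{-1,1\}^d$, or $r=2$ and $x$ is standard Gaussian.

**Lemma 5.** Fix $\eta\in(0,1)$ and let $D\to\infty$ be polynomial. There is a constant $c$ for which the following eventually holds. For every vector $f$ of at most $D$ orthonormal, homogeneous, multilinear polynomials of degree $r$, there is a centered $\psi(x)$ such that
$$\|\psi-f\|\le\eta\sqrt D$$
and $\psi$ is $(1+\eta,\ D^{1-1/r}\lambda^c)$-controlled.

*Proof.* It suffices to treat an arbitrary sequence of vectors $f$ along some subsequence, with some constant $c$. Indeed, if the lemma failed, we could choose counterexamples with $c\to\infty$. We therefore pass to subsequences freely.

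Put $\tau=D^{1-1/r}$. Call a quantity *small* if it is at most $(D/\tau)\lambda^{-\omega(1)}$.

**Step 1: Large singular values.** Let $G$ be a random matrix of polynomial dimensions, with $\|G\|^2=O(D)$ and singular values $\sigma_j$. Define
$$e_c(G)=\mathbb E\sum_j\sigma_j^2\,\mathbf 1\{\sigma_j^2>\tau\lambda^c\},\qquad [G]=\lim_{c\to\infty}\limsup\sqrt{e_c(G)/D}.$$
Passing to a subsequence cannot increase $[G]$.

Deleting the large singular values approximates $G$ within $\sqrt{e_c(G)}$ by a matrix of squared operator norm at most $\tau\lambda^c$. Conversely, any $G'$ obeying this operator bound satisfies
$$|G-G'|^2\ge\sum_j\big(\sigma_j-\sqrt{\tau\lambda^c}\big)_+^2,$$
and hence $e_{c+1}(G)\le(1+o(1))\|G-G'\|^2$.

Suppose that $G=\sum_bx_bG_b$, where the coefficients are independent of these $x_b$. Let $G^{\rm row}$ and $G^{\rm col}$ be the horizontal and vertical concatenations of the $G_b$. Then
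$$[G]\le[G^{\rm row}]+[G^{\rm col}].\tag{5}$$
To see this, let $P$ project off the left singular vectors of $G^{\rm row}$ with $\sigma_j^2>\tau\lambda^c$. Let $P'$ do the same for the right singular vectors of $G^{\rm col}$. Then
$$\|G-PGP'\|\le\sqrt{e_c(G^{\rm row})}+\sqrt{e_c(G^{\rm col})}.$$
By the matrix series bound, $\|PGP'\|_{\rm op}^2\le\tau\lambda^{c+2}$ outside an event whose contribution in $L_2$ is negligible. This proves (5).

**Step 2: Decomposing a tensor.** Let $x^1,\dots,x^p$, with $p\le r$, be disjoint intervals of coordinates in increasing order. Let $A$ be a tensor with one output mode and $p$ input modes. Assume that $\|A\|^2=O(D)$, and that $A$ is determined by a discrete variable $U_0$ independent of $(x^1,\dots,x^p)$.

*Claim.* For each fixed $\beta>0$, along a subsequence, there are a discrete function $U$ of $(U_0,x^1,\dots,x^p)$ that includes $U_0$, a vector $F(U)$, and a matrix $\Gamma$, such that:

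- $H(U\mid U_0)$ is small;
- column $a$ of $\Gamma$ depends only on $(U,x_{<a})$, and $\|\Gamma\|_{\rm op}^2\le\tau\lambda^{O(1)}$ surely;
- $\|A(x^1,\dots,x^p)-F(U)-\Gamma x\|\le\beta\sqrt D$.

We use induction on $p$. For $p=0$, take $F=A$ and $\Gamma=0$.

For $p\in T\subseteq[p]$, let $A_T$ be the matrix whose columns are indexed by the modes in $T$ and whose rows are indexed by all other modes. Put $\gamma=2^{-r-1}\beta$.

Suppose that $[A_T]>\gamma$ for some such $T$. Along a subsequence we can let $c\to\infty$ while keeping $e_c(A_T)\ge\gamma^2D$. Remove from $A_T$ its part with $\sigma_j^2>\tau\lambda^c$. This part has small expected rank, and removing it lowers $\|A\|^2$ by at least $\gamma^2D$. After a bounded number of removals, the remaining tensor $A'$ has $[A'_T]\le\gamma$ for every $T\ni p$.

Consider the matrix $G=A'(x^1,\dots,x^{p-1},\cdot)$. Applying (5) successively to $x^1,\dots,x^{p-1}$ gives $[G]\le2^{p-1}\gamma\le\beta/4$. Delete its singular values above $\sqrt{\tau\lambda^c}$, for a sufficiently large constant $c$. Since $G$ is independent of $x^p$, this changes $Gx^p$ by at most $\beta\sqrt D/2$ in $L_2$. The resulting matrix has the two properties required of $\Gamma$.

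Now consider a removed part $B$, with associated set $T$. Let the columns of $O$ be an orthonormal basis for the row space of $B_T$. The value of $B$ depends on the modes in $T$ only through
$$\xi=O^\top\bigotimes_{j\in T}x^j.$$
Given $U_0$, this vector has identity covariance. Round its coordinates to multiples of $e^{-\lambda^2}$, obtaining $\hat\xi$. The resulting error is negligible, and
$$H(\hat\xi\mid U_0)=O(\lambda^2)\,\mathbb E\operatorname{rank}B_T$$
is small.

Substituting $\hat\xi$ for $\xi$ leaves a tensor with fewer input modes and expected squared norm $O(D)$. It is determined by $(U_0,\hat\xi)$, which is independent of the remaining intervals. Apply the induction hypothesis to each removed part with a sufficiently small error. Add the decompositions and collect their discrete variables into $U$. This proves the claim.

**Step 3: A martingale approximation.** Fix $\beta>0$ and color the coordinates with a constant number of colors. A random coloring with $K'$ colors repeats a color on a given monomial with probability at most $\binom r2/K'$. We may therefore choose the coloring so that the part of $f$ with repeated colors has norm at most $\beta\sqrt D/2$.

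Order the coordinates by color. The rest of $f$ is a sum of boundedly many tensors of the kind treated in Step 2, with trivial $U_0$. We obtain $U$, $F$ and $\Gamma$ as in the claim, with $H(U)$ small and
$$\|f-F(U)-\Gamma x\|\le\beta\sqrt D.\tag{6}$$

Let $\bar x_a=\mathbb E[x_a\mid U,x_{<a}]$ and $\psi_0=\Gamma(x-\bar x)$. Then $\mathbb E[\psi_0\mid U]=0$. Since each $x_a$ is $1$-subgaussian, Donsker–Varadhan and the chain rule give $\|\bar x\|^2\le2H(U)$. Therefore
$$\|\Gamma\bar x\|^2\le\tau\lambda^{O(1)}\|\bar x\|^2=o(D).\tag{7}$$

Next, for an event $\mathcal A$, Hölder's inequality and hypercontractivity with exponent $2+\ln(1/\Pr\mathcal A)$ give
$$|\mathbb E[f\mid\mathcal A]|^2\le e^2\big(1+\ln(1/\Pr\mathcal A)\big)^r.$$
As $H(U)=o(D^{1/r})$, Markov's inequality shows that $|\mathbb E[f\mid U]|^2=o(D)$ with probability $1-o(1)$. Together with $\mathbb E|f|^4=O(D^2)$, this gives $\|\mathbb E[f\mid U]\|^2=o(D)$.

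Use (7) to replace $\Gamma x$ by $\psi_0$ in (6), and subtract the conditional mean given $U$. We conclude that, eventually,
$$\|f-\psi_0\|\le2\beta\sqrt D.$$

Given $(U,x_{<a})$, the variable $x_a-\bar x_a$ is $1$-subgaussian. For signs this is Hoeffding's lemma.

In the Gaussian case, $A_{\{1,2\}}$ has operator norm at most one by orthonormality. Removals only project the input modes and preserve this bound, so $T=\{1,2\}$ is never used. All rounded forms are thus linear given the earlier ones, and each level set of $U$ is convex. By Prékopa's theorem, the conditional density of $x_a$ is a standard Gaussian density times a log-concave function. Such a law is $1$-subgaussian about its mean (Ledoux, 2001).

In both cases, conditioning successively on the coordinates shows that $\psi_0$ satisfies the exponential condition with $Q=\Gamma\Gamma^\top$.

**Step 4: The variance bound.** Let $P$ project onto the eigenspaces of $\mathbb EQ$ with eigenvalue above $1+\eta$. Put $z=\|P\Gamma\|$, so that $\operatorname{tr}P\le z^2/(1+\eta)$.

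The conditional variance of $x_a$ is at most one, and its expected deficit from one is $\mathbb E\bar x_a^2$. By orthogonality of increments and the second bound in (7),
$$0\le z^2-\|P\psi_0\|^2=o(D).$$
Since $\|Pf\|^2=\operatorname{tr}P$, it follows that $z\le z/\sqrt{1+\eta}+3\beta\sqrt D$. Thus $z=O(\beta/\eta)\sqrt D$.

Take $\psi=(I-P)\psi_0$, with control matrix $(I-P)Q(I-P)$, and choose $\beta$ to be a sufficiently small multiple of $\eta^2$. The fourth moment of $\psi$ is polynomial because $|\psi|\le\|\Gamma\|_{\rm op}|x-\bar x|$. ∎

### A.5 Lower Bounds in Theorems 3 and 4

We first check that the Gaussian family satisfies Definition 1. Its likelihood ratios obey
$$\ln L_{ab}=-\tfrac12\ln(1-\sigma^2)+\frac{2\sigma x_ax_b-\sigma^2(x_a^2+x_b^2)}{2(1-\sigma^2)},\qquad\mathbb E(L_{ab}-1)^2=\rho^2.$$
The first identity gives the tail condition. Integrating either coordinate out of $L_{ab}$ gives $1$, which proves orthogonality and width $d$.

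Let $\chi$ be the vector of degree-$r$ multilinear monomials. In the binary case $\phi=\chi$. In the Gaussian case $\mathbb E[\phi_{ab}x_ax_b]=\sqrt{1-\sigma^2}$, so $\|\phi-\chi\|^2\le2k\sigma^2$.

Under (b), the lower bound is Theorem 2. Assume (a), fix a small $\delta>0$, and put
$$M=s\ln2,\qquad N=\frac{M}{\ln(1/\rho)}\to\infty,\qquad g=\big\lceil\rho^{-1+1/(2r)}\big\rceil.$$
Let $n$ be the largest multiple of $g$ not exceeding $\rho^{-2}\lambda^{-4}$. Fix the randomness and pad the stream as in the proof of Theorem 2. Divide each block into *windows* of $g$ samples.

**The subspace followed in a window.** Fix a window and its starting state. Let $S$ be the sum of $\phi$ over the window, and let $y$ be its conditional mean given the ending state. We have $g/w\ge\rho^{-1/(2r)+o(1)}$, so Lemma 4 applied to this window alone gives
$$\operatorname{tr}\operatorname{Cov}(y)\le5rgN.$$
Let $P$ project onto the eigenspaces of $\operatorname{Cov}(y)$ with eigenvalue above $\delta g$. It is determined by the window and its starting state, and its rank is at most $D=5rN/\delta$.

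**Outside the subspace.** Conditioning first on the states at all window boundaries shows that
$$\mathbb E[(I-P)S\mid\Pi]=\mathbb E[(I-P)y\mid\Pi].$$
Given the previous windows, $(I-P)y$ is centered and has covariance $\preceq\delta gI$.

Truncating each $\phi_i$ at $\lambda^2$ and using Hoeffding's inequality shows that $\mathbb E(|S|^2-kg\lambda^6)_+$ is negligible. By Jensen's inequality the same holds for $y$. Lemma 2(i) therefore shows that the sequence $(I-P)y$ is $(\delta g,2kg\lambda^6)$-controlled.

Apply Lemma 4 with windows as items. Since $k\le1/\rho$, we again have $J\ge\rho^{-1/(2r)+o(1)}$. This component contributes $O(\sqrt{\delta tN})$ to $\sqrt V$.

**Inside the subspace.** In an orthonormal basis of the range of $P$, the coordinates of $P\chi$ are orthonormal polynomials. Replace $P\phi(x_j)$ by the vector $\psi(x_j)$ that Lemma 5 supplies with $\eta=\delta$, mapped back into that range.

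The replacement errors are martingale differences, each of norm at most $\delta\sqrt D+o(1)$. They contribute $O(\delta\sqrt{tD})=O(\sqrt{\delta tN})$ to $\sqrt V$.

The resulting sequence is $(1+\delta,D^{1-1/r}\lambda^c)$-controlled, and $D\le s$ eventually. Put
$$\Lambda=\ln\frac1{\rho^2s^{1-1/r}}=\Theta(\ln(1/\rho)).$$
Lemma 4 applies to this sequence with $\ln J\ge(1-o(1))\Lambda$.

Adding the three contributions gives
$$\sqrt V\le\big(1+O(\sqrt\delta)+o(1)\big)\sqrt{2tM/\Lambda}.$$
Substitute into Lemma 3 and let $\delta\to0$. ∎

### A.6 Upper Bounds

Fix $\delta<1/20$, and let $\alpha\to0$ and $R\gg\ln k$. A *scanner* works through a list of at most $R$ candidates, starting each with score zero. At each step it receives an observation $\xi$ and adds $\alpha\xi-\alpha^2/2$ to the score. It moves to the next candidate when the score falls to $-h$, where $h=\ln(1/\varepsilon)/(1-5\delta)$. It accepts and halts when the score reaches $3\ln k$. Errors of $o(1)$ in these thresholds are allowed.

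**Lemma 6.** Split the candidates among scanners. Suppose that $|\xi|=O(1)$ and that, under the true distribution and given the scanner's past:

- $\mathbb E\xi^2\le1+\delta$;
- $\mathbb E\xi\ge(1-\delta)\alpha$ if the current candidate is the true one;
- $\mathbb E\xi\le\delta\alpha$ otherwise.

For some $T=(1+O(\delta))\,2R\ln(1/\varepsilon)/\alpha^2$, running every scanner for $T$ steps accepts exactly the true candidate with probability at least $1-\varepsilon$, once $k$ is large.

*Proof.* Let $X$ be a score increment and $0<\beta\le1$. Taylor expansion bounds both $\ln\mathbb Ee^{\beta X}$ for a false candidate and $\ln\mathbb Ee^{-\beta X}$ for the true one by
$$\tfrac12\beta\alpha^2\big(2\delta+(1+2\delta)\beta-1\big).\tag{8}$$

For $\beta=1-4\delta$ this is nonpositive. By the supermartingale maximal inequality, each false candidate is accepted with probability at most $k^{-2}$. The true one is discarded with probability at most $\varepsilon^{(1-4\delta)/(1-5\delta)}+o(1)$, which is below $\varepsilon$ by a constant.

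For $\beta=\delta$, expression (8) is at most $-\kappa\alpha^2$, where $\kappa=\delta(1-4\delta)/2$. Consider the scanner holding the true candidate. The sum of its increments on false candidates never falls below $-R(h+o(1))$. Hence it spends $T_1=\lceil2Rh/((1-5\delta)\alpha^2)\rceil$ steps on them with probability at most
$$\exp\big(\delta R(h+o(1))-\kappa\alpha^2T_1\big)=o(1).$$
Similarly, it spends $\delta T_1$ steps on the true candidate with probability at most $\exp(\delta(3\ln k+1)-\kappa\alpha^2\delta T_1)=o(1)$. Take $T=\lceil(1+\delta)T_1\rceil$. ∎

We verify the hypotheses with the following observation. For a batch of $u\ll\rho^{-2}$ samples, let $\hat S_i=u^{-1/2}\sum_j\phi_i(x_j)$. The likelihood ratio $L_i$ of the batch satisfies
$$\|L_i-1-\rho\sqrt u\,\hat S_i\|^2=(1+\rho^2)^u-1-u\rho^2=O(u^2\rho^4).$$
Therefore every bounded statistic $\xi$ with $\mathbb E_0\xi=0$ obeys
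$$\mathbb E_i\xi=\rho\sqrt u\,\big(\mathbb E_0[\xi\hat S_i]+o(1)\big),\qquad\mathbb E_i\xi^2=\mathbb E_0\xi^2+o(1).\tag{9}$$

**The protocol for Theorem 1.** Fix a large power of two $N$, and choose $\ln k\ll R\ll\min(k,mn\rho^2)$. Form $\lceil k/(NR)\rceil$ teams of $N$ scanners with nonempty lists. A finished scanner keeps its last candidate as a placeholder.

At step $j$, machine $j$ announces for each team which of its $N$ current candidates has the largest $\hat S_i$, breaking ties by index. This costs $\log_2N$ bits per team. A scanner uses
$$\xi=\sqrt N\,\big(\mathbf 1\{\text{its candidate wins}\}-\Pr\nolimits_0(\text{its candidate wins})\big).$$

Let $e_N$ be the expected maximum of $N$ independent standard Gaussians. The central limit theorem applies uniformly to any $N+1$ of the $\hat S_i$, since their summands have identity covariance and bounded fourth moments. It gives $\mathbb E_0\xi^2\to1-1/N$. It also gives $\mathbb E_0[\xi\hat S_i]\to e_N/\sqrt N$ for the scanner's own candidate, and a nonpositive limit for every other candidate.

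By (9), Lemma 6 applies with $\alpha=\rho e_N\sqrt{n/N}$. There are enough machines, because $T=O(R/(n\rho^2))$. The cost is
$$(1+O(\delta))\,\frac{2k\ln(1/\varepsilon)\log_2N}{n\rho^2e_N^2}.$$
Since $e_N^2/(2\ln N)\to1$, letting $N\to\infty$ and $\delta\to0$ proves the bound. ∎

**The algorithms for Theorems 2–4.** Each scanner step uses a fresh batch of $u$ samples, and $\alpha=\rho\sqrt u$. For Theorem 2 take $u=1$. For Theorems 3 and 4 take $u=\lceil s^{1-1/r}/\lambda^2\rceil$. In all cases $\ln(1/\alpha)=\Theta(\ln(1/\rho))$.

Run $N=\lfloor(1-\delta)s/\log_2(1/\alpha)\rfloor$ scanners at a time. By (1), $N\to\infty$, and we can choose $\ln k\ll R\le\ln^2k$ with $NR\ell\ll k$. A round lasts $T$ steps and treats $NR$ candidates. Divide the rounds evenly among the passes, and output the first accepted candidate. Each scanner works within one pass, so reusing the data does not affect Lemma 6.

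*Buffering.* This is needed only when $u>1$. Choose $p=O((NR)^{1/r})$ with $p\le d$ and $\binom pr\ge NR$, and split $[d]$ into parts of size between $p$ and $2p$. Classify the candidates by the multiset of parts containing their elements, and list them class by class.

Each class has at least $\binom pr$ members. A round therefore meets at most two classes, and involves $O(s^{1/r}\lambda)$ coordinates. Storing $u-1$ samples of these coordinates, at $O(1)$ bits per entry, takes $O(s/\lambda)$ bits. For Gaussian data, use a sufficiently fine odd quantizer with a constant number of values. The errors in the products are centered and independent across samples, so their effect on $\hat S_i$ in $L_2$ is an arbitrarily small constant.

*Observations.* Since $\mathbb E_0\hat S_i^4=O(1)$, clipping and rounding produce a bounded statistic $\Xi_i$ with values in $\gamma\mathbb Z$, for a constant $\gamma>0$, such that $\|\Xi_i-\hat S_i\|\le\delta/3$. By (9) and orthonormality, $\xi=\Xi_i-\mathbb E_0\Xi_i$ satisfies the hypotheses of Lemma 6.

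*Counters.* Put $c_i=(\mathbb E_0\Xi_i+\alpha/2)/\gamma$. At step $j$ of a round, add
$$\Xi_i/\gamma-\lfloor jc_i\rfloor+\lfloor(j-1)c_i\rfloor$$
to an integer counter, which is reset for each new candidate. The counter times $\alpha\gamma$ stays within $\alpha\gamma=o(1)$ of the score. It takes $O(\ln k/\alpha)$ values.

A scanner, including its position in its list, thus needs $\log_2(1/\alpha)+O(\ln\lambda)$ bits. The scanners, the buffer and the output fit in $s$ bits. The number of samples is
$$t=\Big\lceil\frac{k}{NR\ell}\Big\rceil Tu=(1+O(\delta))\,\frac{k\ln(1/\varepsilon)}{s\ell\rho^2}\log_2\frac1{\rho^2u}.$$
Letting $\delta\to0$ completes the proofs. ∎
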